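\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Rall}{\mathfrak{R}_{\mathrm{all}}}
\newcommand{\Reff}{\mathfrak{R}_{\mathrm{eff}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Computational Price of Looking Ahead\\ for Linear Models under Smooth Temporal Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
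A model that is trained on past data and deployed on future data should benefit when its loss changes smoothly over time. We determine how much of this benefit is available in polynomial time, for linear models with bounded scores and parameters in a polytope. Suppose that the $k$-th temporal difference of the loss, $k\ge2$, measured uniformly over models, is at most $v\le 1$ on average. With unlimited computation, the optimal long-run average dynamic regret is $\Theta(v)$. Assuming $\NP\not\subseteq\Ppoly$, we prove that the best dimension-free guarantee in polynomial time is $\Theta(v^{2/k})$ for the hinge loss with scores in $[-2,2]$. Retraining on the latest dataset already attains it. For the logistic loss with logits bounded by $B$, the answer is $\min\{Bv,B^{1-2/k}v^{2/k}\}$ up to a factor $O(\log^2(2/v))$, and the first term is reached by forecasting gradients. Under the planted clique conjecture, a polynomial gap between statistical and efficient rates also holds for every $k\ge3$ with the hinge loss, one example per round, and a capped $\ell_1$ constraint.
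\end{abstract}

\section{Introduction}
Click prediction models are refitted at regular intervals, and each fit is used on data that did not exist when it was computed. \citet{ye2022} propose to close this gap by forecasting. Their Future Gradient Descent (FGD) predicts the gradient of the next loss from the gradients of past losses and trains along the prediction. They ask whether this can improve on ordinary retraining when the environment changes gradually. Their goal is a small test loss, but their analysis covers non-convex models and therefore bounds the local regret of \citet{hazan2017}, a measure of stationarity. Accordingly, they measure shift through gradients, whereas the classical discrepancy measures use loss values.

For the test loss under a classical discrepancy, forecasting appears easy. If the loss of every model is smooth in time, one extrapolates the loss function and minimizes the result. The more derivatives there are, the smaller the regret. However, extrapolation gives negative weight to some past datasets. The forecast is then non-convex, even if every true loss is convex and even though the forecast is uniformly close to one of them. It is unclear whether an efficient learner can use it.

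We show that in general it cannot, and we identify what efficient learners can achieve. We study linear models with the hinge or logistic loss. Here training on the future data would be a convex program, so any hardness is due to forecasting alone. Let $v$ bound the average $k$-th temporal difference of the loss. Table~\ref{tab:main} gives the optimal regret guarantees that hold uniformly over the dimension and over polytope constraints.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Loss & Any learner & Polynomial time & Attained by\\
\midrule
hinge, scores in $[-2,2]$ & $v$ & $v^{2/k}$ & retraining\\
logistic, scores in $[-B,B]$ & $v$ & $\min\{Bv,\ B^{1-2/k}v^{2/k}\}$ & FGD or retraining\\
\bottomrule
\end{tabular}
\caption{Optimal long-run regret for $k\ge2$, $B\ge2$ and $v\le1$, up to constants depending on $k$. The polynomial-time lower bounds assume $\NP\not\subseteq\Ppoly$. The upper bound for the term $Bv$ has an extra factor $\log^2(2/v)$.}\label{tab:main}
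\end{table}

For example, suppose that the hinge loss has $k$ bounded derivatives on a time scale of $\tau$ rounds, so that $v=\tau^{-k}$. An unrestricted learner has regret of order $\tau^{-k}$. The worst-case guarantee of an efficient learner under this budget stays at $\tau^{-2}$, however large $k$ is. This holds even if every dataset is separable and the learner may leave the linear class. For the logistic loss, forecasting gradients does help, and the factor $B$ that it loses is unavoidable when $v$ is small.

The main step is a hardness theorem for approximately convex optimization that does not rely on an oracle model. From a Boolean formula with a unique solution, we build a polytope and an explicit average of absolute values that is almost linear on the whole polytope, although maximizing it certifies satisfiability. A stream can then move smoothly from penalizing this function to rewarding it, and only a learner that solves the formula is ready for the change. A second construction, based on planted clique, gives a gap with sampled data and a simple constraint set.

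\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $u_\pm=\max\{\pm u,0\}$ and $\|f\|_\infty=\sup_{\theta\in\Theta}|f(\theta)|$. The backward difference is $\Delta r_t=r_t-r_{t-1}$. Throughout, $k\ge2$ and $B\ge2$ are integers and $v\in(0,1]$. Positive constants $c,C$ and the $O(\cdot)$ notation depend only on $k$.

\section{Problem and Background}
\paragraph{Temporal Domain Generalization.}
The learner is given a horizon $T$, a bounded polytope $\Theta\subset\mathbb{R}^d$ described by rational inequalities, and a finite catalog $\X\subset\mathbb{Q}^d$. The scores satisfy $|\ip{\theta}{x}|\le B$ on $\Theta\times\X$. In round $t$ the learner deploys $\theta_t\in\Theta$. It then receives a dataset $D_t$, which is a list of examples in $\X\times\{\pm1\}$ with rational weights summing to one. The datasets are fixed in advance. The loss in round $t$ is
\[
r_t(\theta)=\E_{(x,y)\sim D_t}\,\ell(y\ip{\theta}{x}),
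\qquad \ell(u)=(1-u)_+\quad\text{or}\quad \ell(u)=\log(1+e^{-u}).
\]
We measure performance by the average dynamic regret
\[
\Reg(T)=\frac1T\sum_{t=1}^T\bigl(r_t(\theta_t)-r_t^*\bigr),\qquad r_t^*=\min_{\theta\in\Theta}r_t(\theta).
\]
An \emph{improper} learner may deploy an arbitrary score for each catalog item, and is still compared with $r_t^*$. Learners are proper unless we say otherwise.

\paragraph{Higher-Order Variation.}
We measure the shift by
\[
V_k=\frac1T\sum_{t=k+1}^T\|\Delta^kr_t\|_\infty .
\]
The first-order quantity $V_1$ is the average discrepancy between consecutive domains, and $TV_1$ is the variation of \citet{besbes2015}. The quantity $V_k$ vanishes when the loss of each model is a polynomial in $t$ of degree less than $k$.

\paragraph{Efficient Learners.}
A learner is \emph{efficient} if it is a randomized algorithm whose running time is polynomial in $T$ and in the length of the input received. It may depend arbitrarily on $k$, $B$ and $v$. Define
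\[
\Rall(v)=\inf_{\text{learners}}\ \limsup_{T\to\infty}\ \sup_{V_k\le v}\ \E\,\Reg(T),
\]
where the supremum ranges over $d$, $\Theta$, $\X$ and the datasets. Define $\Reff(v)$ in the same way, with the infimum restricted to efficient learners.

\paragraph{Incremental Update.}
The simplest baseline considered by \citet{ye2022} is Incremental Update (IU), which is Batch Update with a window of one dataset. We take its output $\theta_t$ to minimize $r_{t-1}$ up to an error $O(B^2/T)$. For the hinge loss this is a linear program. For the logistic loss one can run the inner loop of Algorithm~\ref{alg:fgd} with the gradient of $r_{t-1}$.

\section{Method}
\paragraph{Forecasting the Loss.}
For $t>k$, polynomial extrapolation gives the forecast
\begin{equation}\label{eq:forecast}
F_t=\sum_{i=1}^k(-1)^{i+1}\binom ki r_{t-i}=r_t-\Delta^kr_t .
\end{equation}
An unrestricted learner can deploy a global minimizer of $F_t$.

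\paragraph{Forecasting the Gradient.}
An efficient learner can instead use $m_t=\nabla F_t$ in place of $\nabla r_t$. This is the linear gradient generator of \citet{ye2022} with fixed signed coefficients. Algorithm~\ref{alg:fgd} combines it with Frank--Wolfe steps, so that the guarantee does not depend on the conditioning of $\Theta$.

\begin{algorithm}[h]
\caption{Future Gradient Descent with extrapolation weights}\label{alg:fgd}
\begin{algorithmic}
\State Deploy any model in the first $k$ rounds.
\For{$t=k+1,\dots,T$}
  \State Form $m_t=\nabla F_t$ from $D_{t-k},\dots,D_{t-1}$ and pick any $\theta\in\Theta$.
  \For{$T^2$ iterations}
    \State Find $s\in\argmin_{s'\in\Theta}\ip{m_t(\theta)}{s'}$ and set $\theta\gets\theta+(s-\theta)/T$.
  \EndFor
  \State Deploy $\theta_t=\theta$ and receive $D_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theory}
We first bound the regret of the three learners above, and then prove that the efficient ones are essentially optimal. Proofs are in the appendices.

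\subsection{Regret of Incremental Update}
In a single round, IU may lose as much as the first-order change of the loss. Over many rounds these changes telescope, and only the second-order variation remains.

\begin{proposition}\label{prop:iu}
For either loss, IU satisfies $\Reg(T)\le V_2+O(B^2/T)$. Moreover,
\[
V_2\le h^{k-2}V_k+CB/h^2+CBh/T\qquad\text{for every integer }h\ge2 .
\]
Consequently, $\Reff(v)\le CB^{1-2/k}v^{2/k}$.
\end{proposition}

\subsection{The Headroom of Incremental Update}
\begin{proposition}\label{prop:all}
For either loss, $cv\le\Rall(v)\le2v$. The upper bound is attained by minimizing $F_t$.
\end{proposition}

Thus IU is optimal up to a constant for $k=2$. For $k\ge3$, the ratio between the two upper bounds grows polynomially as $v\to0$.

\subsection{Regret Bound of FGD}
Define the error of the gradient forecast along chords of $\Theta$ by
\[
\zeta_t=\sup_{\theta,\theta'\in\Theta}|\ip{m_t(\theta)-\nabla r_t(\theta)}{\theta'-\theta}| .
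\]
The logistic loss is analytic, so this error can be bounded through the error in values.

\begin{theorem}\label{thm:fgd}
For the logistic loss, Algorithm~\ref{alg:fgd} is efficient and satisfies
\[
\Reg(T)\le\frac2T\sum_{t>k}\zeta_t+O(B^2/T).
\]
If $V_k\le v$, the first term is at most $CBv\log^2(2/v)$.
\end{theorem}

\subsection{The Limit of Efficient Forecasting}
Our main result matches these upper bounds.

\begin{theorem}\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$.
\begin{enumerate}
\item[(a)] For the hinge loss with $B=2$,
\[
c\,v^{2/k}\le\Reff(v)\le C\,v^{2/k}.
\]
The lower bound also holds for improper learners, on streams with $r_t^*=0$ for all $t$.
\item[(b)] For the logistic loss,
\[
c\min\{Bv,\ B^{1-2/k}v^{2/k}\}\le\Reff(v)\le C\min\{Bv\log^2(2/v),\ B^{1-2/k}v^{2/k}\}.
\]
\end{enumerate}
\end{theorem}

The lower bounds rest on the following construction.

\begin{theorem}\label{thm:hidden}
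There is an absolute constant $\gamma>0$ such that the following holds for each fixed $\eta\in(0,1]$. A polynomial-time algorithm maps a Boolean formula $\varphi$ to a bounded polytope $\K\ni0$ and a distribution $\mu$ on a list of linear functions $z:\K\to[-1,1]$. The distribution is invariant under $z\mapsto-z$. If $\varphi$ has exactly one satisfying assignment, then there are labels $y(z)\in\{\pm1\}$ with the following properties.
\begin{enumerate}
\item[(i)] Some $\theta^*\in\K$ has $z(\theta^*)=y(z)$ for all $z$.
\item[(ii)] The functions $Q(\theta)=\E_\mu|z(\theta)|$ and $\Lambda(\theta)=\E_\mu\,y(z)z(\theta)$ satisfy $0\le Q-\Lambda\le\eta$ on $\K$.
\item[(iii)] A polynomial-time test, given $\varphi$ and guessed labels $\hat y$, accepts whenever $\mu(\hat y\ne y)\le\gamma$.
\end{enumerate}
The test never accepts an unsatisfiable formula.
\end{theorem}

The convex function $Q$ can be written down from $\varphi$ alone, while the linear function $\Lambda$ uses its solution. Our stream contains a term $w(t)Q$ whose coefficient decreases smoothly through zero. Once the coefficient is negative, we replace the term by $w(t)\Lambda$. This keeps the loss convex and, by (ii), adds very little to $V_k$. To have small regret in the next round, the learner must guess the labels before seeing any of them.

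The theorem also has a consequence outside online learning.

\begin{corollary}\label{cor:approx}
Fix $\eta>0$. Consider functions $F=-\E_\mu|z|$, where $\mu$ is an explicitly given distribution on linear functions bounded by one on a given polytope. Suppose $F$ is promised to be uniformly within $\eta$ of a linear function there. Unless $\NP\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm finds a point within $\gamma/2$ of the minimum value.
\end{corollary}

\paragraph{Comparison of measures of domain divergence.}
The first bound in Theorem~\ref{thm:fgd} shows that a small gradient error is converted efficiently into a small regret, at the cost of a factor two. By Theorem~\ref{thm:main}(b), no such conversion with a factor independent of $B$ exists for the error in values when $k\ge3$. This gives a computational reason to measure shift through gradients, as \citet{ye2022} do, even when the problem is convex and the goal is the test loss.

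\subsection{One Example per Round}\label{sec:sample}
Theorem~\ref{thm:main} uses polytopes that depend on the formula, and the degree of the reduction grows rapidly with $1/v$. We now show a gap that has neither feature and includes sampling noise. For integers $d\ge K\ge1$, let
\[
\Theta=\{(1,\theta):\ \theta\in[0,1/K]^d,\ \|\theta\|_1\le1\}.
\]
The fixed coordinate gives each example an offset. In round $t$, one example in $[-2,2]^{d+1}\times\{\pm1\}$ is drawn independently from an unknown distribution, and no catalog is given. Let $\bar r_t$ be the population hinge loss, and measure regret with $\bar r_t$ in place of $r_t$. We assume
\begin{equation}\label{eq:smooth}
\|\Delta^k\bar r_t\|_\infty\le T^{-k}\qquad(k<t\le T).
\end{equation}

The \emph{planted clique conjecture} concerns the random graph $G(m,1/2)$ and the same graph with a clique of size at most $m^{\kappa}$ planted at random, for a fixed $\kappa<1/2$. It states that no randomized polynomial-time test distinguishes the two with error probabilities tending to zero.

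\begin{theorem}\label{thm:sample}
Consider this model with $k\ge3$, and put $k'=\frac{k(2k-1)}{3(k-1)}<k$.
\begin{enumerate}
\item[(a)] Some learner has $\E\Reg(T)\le C\sqrt{\log(2d)}\;T^{-k/(2k+1)}$ on all instances.
\item[(b)] Assume the planted clique conjecture. For any constants $a>k'/(2k'+1)$ and $C_0$, no efficient proper learner has $\E\Reg(T)\le C_0(\log 2d)^{C_0}\,T^{-a}$ on all instances.
\end{enumerate}
\end{theorem}

For $k=3$, the exponent $3/7$ is achievable statistically, while the efficient exponent is at most $5/12$. We do not claim that $k'$ is tight.

\section{Related Work}
\paragraph{Learning under Drift.}
First-order drift has been studied in learning theory \citep{barve1997,mohri2012,mazzetto2023} and in stochastic optimization \citep{besbes2015}. For convex losses, the optimal policies of \citet{besbes2015} restart an efficient online algorithm, so computation is not an obstacle there. Higher-order smoothness gives faster rates for trend estimation \citep{baby2020} and for bandits \citep{jia2023,suk2024}. The rate in Theorem~\ref{thm:sample}(a) is the usual nonparametric one. Our lower bounds concern whether such gains can be realized efficiently when a high-dimensional model must be fitted.

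\paragraph{Computation under Drift.}
\citet{ma2026} give low-degree polynomial evidence of a computational obstacle for drifting halfspaces with Massart noise. \citet{demidovich2027} quantify the delay caused by a restricted optimizer in drifting regression. Theorem~\ref{thm:main} concerns convex losses, covers all polynomial-time learners, and uses a worst-case complexity assumption. We are not aware of an earlier result of this kind.

\paragraph{Approximately Convex Optimization.}
\citet{belloni2015} minimize a function that is uniformly close to a convex one, with an error that grows with the dimension. \citet{singer2015} and \citet{risteski2016} prove lower bounds for algorithms that query an erroneous oracle. Those bounds do not apply to \eqref{eq:forecast}, because the learner holds the examples that define it. Corollary~\ref{cor:approx} treats explicit functions. The analysis of Frank--Wolfe with inexact gradients used in Theorem~\ref{thm:fgd} is standard \citep{jaggi2013,freund2016}.

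\paragraph{Hardness Techniques.}
Proof systems have long been used to show hardness of quadratic programming and of norm maximization over polytopes \citep{feige1992,bellare1995,brieden2002}. We need the additional promise that the objective is almost linear at \emph{every} feasible point. We obtain it from the PCPs of \citet{paradise2021}, local distributions in the style of \citet{sherali1990}, and an average over many tuple lengths. Conditioning on part of a tuple is familiar from parallel repetition \citep{feige2000} and correlation rounding \citep{barak2011}. The conversion of a sequential predictor into a small circuit adapts the argument of \citet{kpt1991}. Reductions from planted clique to statistical problems follow \citet{berthet2013}, and Appendix~\ref{app:sample} uses a rejection kernel as in \citet{mawu2015} and \citet{brennan2018}.

\section{Conclusion}
For linear models over polytopes, retraining exploits two orders of temporal smoothness. Assuming $\NP\not\subseteq\Ppoly$, no efficient learner can exploit more in the worst case for the hinge loss. For the logistic loss, the better of retraining and gradient forecasting is optimal among efficient proper learners, up to a squared logarithm. It remains open to remove that logarithm, to treat improper learners for the logistic loss, and to find the exact efficient exponent with one example per round.

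\appendix

\section{Proofs of the Upper Bounds}
\begin{proof}[Proof of Proposition~\ref{prop:iu}]
For $t\ge3$,
\[
r_t(\theta_t)=2r_{t-1}(\theta_t)-r_{t-2}(\theta_t)+\Delta^2r_t(\theta_t)
\le2r_{t-1}^*-r_{t-2}^*+\|\Delta^2r_t\|_\infty+O(B^2/T).
\]
Subtract $r_t^*$ and sum over $t$. The terms $2r_{t-1}^*-r_{t-2}^*-r_t^*$ telescope to $O(B)$, because all losses lie in $[0,B+1]$. This proves the first claim.

The second claim is a discrete Landau--Kolmogorov inequality. Let $\mathsf S$ be the backward shift, so that $\Delta=1-\mathsf S$. For a polynomial in $\mathsf S$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. Put $M=h^{-1}\sum_{i=0}^{h-1}\mathsf S^i$, so that $\|\Delta M\|_1=2/h$. The coefficients of $M^2$ form a probability distribution with mean $h-1$. Hence $1-M^2=\Delta P$ with $\|P\|_1=h-1$. With $H=\sum_{i=0}^{k-3}(1-M^2)^i$, we have $\|H\|_1\le2^k$ and
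\[
\Delta^2=\Delta^2\bigl[(1-M^2)^{k-2}+M^2H\bigr]=P^{k-2}\Delta^k+(\Delta M)^2H .
\]
Both terms have degree at most $2kh$. Apply this identity to $r_t$ for $t>2kh$, take norms and sum. The earlier rounds contribute $O(Bh)$. This proves the inequality. Taking $h=\lceil(B/v)^{1/k}\rceil$ and letting $T\to\infty$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
By \eqref{eq:forecast}, a minimizer of $F_t$ has excess loss at most $2\|\Delta^kr_t\|_\infty$. The first $k$ rounds contribute $O(B/T)$.

For the lower bound, take $\Theta=[-1,1]$. Let $D_t$ put weight $\eps\in[2^{-k-2}v,2^{-k-1}v]$ on $(1,\sigma_t)$ and the rest on $(0,1)$, with independent uniform signs $\sigma_t$. Then $V_k\le v$. By convexity, the expected regret of any learner is at least $\eps(\ell(0)-\ell(1))$ in each round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fgd}]
Let $\theta^\circ$ minimize $r_t$, and let $e=r_t(\theta)-r_t^*$ at the current inner iterate. By the choice of $s$ and convexity,
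\[
\ip{\nabla r_t(\theta)}{s-\theta}\le\ip{m_t(\theta)}{\theta^\circ-\theta}+\zeta_t\le-e+2\zeta_t .
\]
Since $\ell''\le1/4$ and scores change by at most $2B$ along a chord, the next error is at most $(1-1/T)e+2\zeta_t/T+B^2/(2T^2)$. After $T^2$ steps it is at most $2\zeta_t+O(B^2/T)$. Evaluating $\ell'$ to accuracy $1/(BT)$ adds $O(1/T)$, and each step is then a rational linear program of polynomial size.

It remains to bound $\zeta_t$. Fix $\theta,\theta'\in\Theta$, and put $\delta_t=\|\Delta^kr_t\|_\infty$ and
\[
f(u)=\Delta^kr_t\Bigl(\theta+\frac{u}{4B}(\theta'-\theta)\Bigr)-\Delta^kr_t(\theta).
\]
On $[0,1]$ we have $|f|\le2\delta_t$. The logistic loss is holomorphic near the strip $|\mathrm{Im}\,w|\le1$, where $|\ell'(w)|=|1+e^w|^{-1}\le1$. Hence $f$ is holomorphic near the disk $|u|\le2$ and bounded by $2^k$ on it. By Cauchy's estimate, its Taylor polynomial of degree $n$ is within $2^{k-n}$ of $f$ on $[0,1]$.

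Markov's polynomial inequality states that $|p'(0)|\le2n^2\max_{[0,1]}|p|$ for $p$ of degree at most $n$. It gives $|f'(0)|\le2n^2(2\delta_t+2^{k-n})$. With $n=k+\lceil\log_2(1/v)\rceil$, we obtain $\zeta_t\le8Bn^2(2\delta_t+v)$. Averaging over $t$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:hidden}}
\citet{paradise2021} proves that every NP relation has a smooth and strong canonical PCP with logarithmic randomness and constant query complexity. We use it in the following form, with one constraint for each random string of the verifier.

\begin{lemma}[\citealp{paradise2021}]\label{lem:pcp}
There are constants $q$ and $\alpha>0$ and a polynomial-time map from formulas $\varphi$ to lists of constraints on Boolean variables. Each constraint involves at most $q$ variables, and all variables occur in the same number of constraints. If $\varphi$ is unsatisfiable, every assignment violates at least an $\alpha$ fraction of the constraints. If $\varphi$ has exactly one satisfying assignment, then some $\pi$ satisfies all constraints, and every assignment at relative Hamming distance $\delta$ from $\pi$ violates at least an $\alpha\delta$ fraction.
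\end{lemma}

\paragraph{Construction.}
Set
\[
\rho=\eta^2/9,\qquad\Gamma=(2+q/\alpha)\rho^{-2},\qquad N=\lceil3\Gamma/\eta\rceil,\qquad L=\lceil3/(\rho\eta)\rceil .
\]
In this appendix, $c$ denotes a constraint. Let $U=(c_1,\dots,c_n)$ be a tuple of constraints with $0\le n\le N^L$. An \emph{answer} to $U$ is a tuple $a=(a_1,\dots,a_n)$, where $a_i$ is a satisfying assignment to the variables of $c_i$. The polytope $\K$ has one coordinate $\theta(U,a)$ for each such pair. Writing $Uc$ and $ab$ for concatenation, its conditions are:
\begin{enumerate}
\item[(P1)] All coordinates are nonnegative, and $\theta(\emptyset,\emptyset)\le1$.
\item[(P2)] $\theta(U,a)=\sum_b\theta(Uc,ab)$ for every constraint $c$.
\item[(P3)] For each $(U,a)$ and each variable $i$, the sum $\sum_{b:\,b(i)=1}\theta(Uc,ab)$ is the same for all $c$ that contain $i$.
\item[(P4)] $\theta(U,a)$ is unchanged when $U$ and $a$ are permuted together.
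\end{enumerate}
Conditions (P2) and (P3) apply when $U$ has length less than $N^L$.

To sample from $\mu$, choose $l\in[L]$, a tuple $U$ of length $N^l$, and a function $s$ from the answers of $U$ to $\{\pm1\}$, each uniformly. The resulting linear function is
\[
z(\theta)=\sum_as(a)\,\theta(U,a)\in[-1,1].
\]
For fixed $\eta$, all of this has polynomial size. Clearly $0\in\K$, and $\mu$ is symmetric.

Now suppose $\varphi$ has exactly one satisfying assignment. Let $\pi_U$ be the answer given by $\pi$, and call every other answer \emph{wrong}. Put $y(z)=s(\pi_U)$ and $\theta^*(U,a)=\mathbf 1\{a=\pi_U\}$. Then $\theta^*\in\K$, which proves (i).

\paragraph{Heavy answers have few errors.}
Fix $\theta\in\K$. Call an answer $a$ to $U$ \emph{heavy} if $\theta(U,a)\ge\rho$. For a tuple of length $N^L$, the heavy answers to its prefixes form a tree, possibly empty, by (P2). Any antichain in this tree has total mass at most one, so it has at most $1/\rho$ nodes.

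\begin{lemma}\label{lem:few}
Let $U$ be a uniform tuple of length $n\le N^L$, and let $i\in[n]$. The probability that some heavy answer to $U$ differs from $\pi_U$ in position $i$ is at most $\Gamma/n$.
\end{lemma}

\begin{proof}
By (P4), this probability does not depend on $i$. Call it $p_n$. Prefixes of heavy answers are heavy, so $p_n$ is nonincreasing in $n$. It therefore suffices to show $\sum_np_n\le\Gamma$.

Reveal a uniform tuple of length $N^L$ one constraint at a time. At a node $(U,a)$ of depth less than $N^L$, say that a constraint $c$ is \emph{decided} if some $b$ has $\theta(Uc,ab)>\theta(U,a)/2$. Say it is \emph{wrongly decided} if this $b$ disagrees with $\pi$. Let $u$ be the fraction of undecided constraints at the node.

Define an assignment $w$ by setting $w_i=1$ exactly when the sum in (P3) exceeds $\theta(U,a)/2$. If $c$ is decided with value $b$, then $w$ agrees with $b$ and so satisfies $c$. By Lemma~\ref{lem:pcp}, $w$ is within distance $u/\alpha$ of $\pi$. Since all variables occur equally often, at most a $qu/\alpha$ fraction of constraints contain a variable on which $w$ and $\pi$ differ. Thus at most a $qu/\alpha$ fraction are wrongly decided.

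Suppose a node has a heavy child whose last entry disagrees with $\pi$. Then the next constraint is undecided, or it is wrongly decided, or the node has at least two heavy children. Indeed, if it is correctly decided, the correct child has more mass than the wrong one. We count the three types of node.
\begin{itemize}
\item Mass at least halves after an undecided node. A path from the root to a leaf therefore contains at most $1+\log_2(1/\rho)\le1/\rho$ such nodes. There are at most $1/\rho$ leaves, so there are at most $\rho^{-2}$ undecided nodes.
\item The next constraint is independent of the current prefix. Hence the expected number of wrongly decided nodes is at most $q/\alpha$ times the expected number of undecided ones.
\item There are at most $1/\rho$ nodes with two or more children.
\end{itemize}
The expected total is at most $\Gamma$, and it bounds $\sum_np_n$.
\end{proof}

\paragraph{Proof of (ii).}
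Take a uniform tuple of length $N^L$. Call a level $l<L$ \emph{bad} if some heavy answer at depth $N^{l+1}$ has an error among its first $N^l$ positions. Level $L$ is never bad. By Lemma~\ref{lem:few}, each level is bad with probability at most $\Gamma/N$.

If $l$ is not bad, a wrong heavy answer at depth $N^l$ has no heavy descendant at any later level. Choosing one such answer from each non-bad level that has one gives an antichain. There are therefore at most $1/\rho$ such levels. For $(l,U)$ drawn as in $\mu$, it follows that
\[
\Pr(U\text{ has a wrong heavy answer})\le\frac{\Gamma}{N}+\frac1{\rho L}\le\frac{2\eta}{3}.
\]
For fixed $U$, we have $\E_s\,y(z)z(\theta)=\theta(U,\pi_U)$ and
\[
\E_s|z(\theta)|\le\theta(U,\pi_U)+\Bigl(\sum_{a\ne\pi_U}\theta(U,a)^2\Bigr)^{1/2}.
\]
The last term is always at most one. It is at most $\sqrt\rho=\eta/3$ when no wrong answer is heavy. Hence $Q-\Lambda\le\eta$. The inequality $Q\ge\Lambda$ is immediate.

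\paragraph{Proof of (iii).}
Let $\gamma=\alpha/(32q)$, and suppose $\mu(\hat y\ne y)\le\gamma$. For each $(l,U)$, choose the answer $a$ for which $s(a)$ agrees with $\hat y$ on the most functions $s$. Two distinct answers disagree on half of these functions. The choice is therefore $\pi_U$ whenever the error on $(l,U)$ is below $1/4$, which fails with probability at most $4\gamma$.

For each constraint $c$, take the most probable first entry of the chosen answer, conditional on $c_1=c$. This agrees with $\pi$ for all but an $8\gamma$ fraction of constraints. Finally, assign each variable by majority over its constraints. A variable that is assigned wrongly has at least half of its occurrences in erroneous constraints. Counting occurrences, such variables touch at most a $16q\gamma<\alpha$ fraction of constraints.

The test accepts if this procedure produces an assignment that violates less than an $\alpha$ fraction of the constraints. By Lemma~\ref{lem:pcp}, it never accepts an unsatisfiable formula. \qed

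\begin{proof}[Proof of Corollary~\ref{cor:approx}]
We may assume $\eta\le\gamma/2$. Take $F=-Q$, whose minimum is $-1$. A point within $\gamma/2$ of the minimum has $\Lambda\ge1-\gamma$. The signs of $z(\theta)$ then have error at most $1-\Lambda\le\gamma$, and the test accepts. This separates uniquely satisfiable formulas from unsatisfiable ones. SAT has a randomized polynomial-time reduction to that promise problem \citep{vv1986}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
The upper bounds are Proposition~\ref{prop:iu} and Theorem~\ref{thm:fgd}. We prove the lower bounds for every fixed $T$. Let
\[
W=\lceil(B/v)^{1/k}\rceil\ge2,\qquad\eta=W^{-k}.
\]

\paragraph{Blocks.}
Take uniquely satisfiable formulas $\varphi_j$ for $-W\le j\le T+W$, and apply Theorem~\ref{thm:hidden} to each. Let $\Theta=\{1\}\times\prod_j\K_j$. The fixed coordinate allows any affine function of a block to be a score. The \emph{padding example} has score $1$ and label $+1$. For each block we define two datasets, with $z\sim\mu_j$.
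\begin{itemize}
\item \emph{Hinge loss.} The dataset $D_j^+$ has score $1+z$ and label $+1$. The dataset $D_j^-$ puts half its weight on score $z$ with label $y(z)$, and half on padding. Set $A=1/2$ and $\xi=0$.
\item \emph{Logistic loss.} The dataset $D_j^+$ has score $Bz$ and label $+1$. The dataset $D_j^-$ has score $B(y(z)z-1)/2$ and label $+1$. Set $A=B/2$ and $\xi=\log2$.
\end{itemize}
In the logistic case, the catalog contains $B(\pm z-1)/2$ with both signs. In both cases all scores lie in $[-B,B]$. The polytope, the catalog and the datasets $D_j^+$ can be computed from the formulas without their solutions.

By symmetry, $\E(-z)_+=Q_j/2$. The logistic loss satisfies $0\le\ell(u)-(-u)_+\le\log2$. By Theorem~\ref{thm:hidden}(ii), the losses on the two datasets are
\begin{equation}\label{eq:blocks}
r_j^+=A\Lambda_j+e_j^+,\qquad r_j^-=A(1-\Lambda_j)+e_j^-,\qquad\|e_j^\pm\|_\infty\le\xi+A\eta .
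\end{equation}

\paragraph{The stream.}
Let $g(i)=i\,(1-i^2/W^2)_+^k$ for $i\in\mathbb Z$. Then $\sum_i|g(i)|\le W^2$ and $|g(-1)|\ge(3/4)^k$. The function $u(1-u^2)_+^k$ has a Lipschitz derivative of order $k-1$, so $\sum_i|\Delta^kg(i)|\le CW^{2-k}$. Each $k$-th difference of $g_\pm$ is zero or equals that of $\pm g$, except for the $O(k)$ differences that straddle zero. These involve only values of size at most $k$. Hence $\sum_i|\Delta^kg_\pm(i)|\le C$.

Choose a rational $\eps\le W^{-2}$. The dataset $D_t$ gives weight $\eps g_+(j-t)$ to $D_j^+$, weight $\eps g_-(j-t)$ to $D_j^-$, and the remaining weight to padding. The sums $\sum_jg_\pm(j-t)$ do not depend on $t\in[T]$. By \eqref{eq:blocks},
\[
r_t=\text{const}+\eps\sum_j\bigl[A\,g(j-t)\Lambda_j+g_+(j-t)e_j^++g_-(j-t)e_j^-\bigr].
\]
Therefore
\[
\|\Delta^kr_t\|_\infty\le C\eps\,(AW^{2-k}+\xi+A\eta).
\]
We obtain $V_k\le v$ by taking $\eps$ within a factor two of $cW^{-2}$ for the hinge loss, and of $c\min\{v,W^{-2}\}$ for the logistic loss, with $c$ small. In each case $\eps A$ has the order of the claimed lower bound.

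For the hinge loss, set block $j$ to $0$ if $j\ge t$ and to $\theta_j^*$ otherwise. This model has zero loss, so $r_t^*=0$.

\paragraph{Small regret gives the labels.}
Fix a round $t$ and let $j=t-1$. The dataset $D_j^-$ first appears in this round, with weight $\eps|g(-1)|$. We read guessed labels $\hat y$ for block $j$ from the learner's output, and write $\mathrm{err}_t=\mu_j(\hat y\ne y)$.

For the hinge loss, let $\hat y(z)$ be the sign of the score that the learner assigns to item $z$. The hinge loss bounds the classification error, so the loss on $D_j^-$ is at least $A\,\mathrm{err}_t$. All other losses are nonnegative and $r_t^*=0$. This applies to improper learners as well.

For the logistic loss, let $\hat y(z)$ be the sign of $z(\theta_t)$. The loss is separable over blocks, so the regret is a sum of nonnegative contributions, one per block. Since $\ell(u)\ge\ell(0)-u/2$, the excess loss on $D_j^-$ is at least $A(1-\Lambda_j(\theta_t))/2\ge A\,\mathrm{err}_t/2$.

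In both cases,
\begin{equation}\label{eq:err}
\Reg(T)\ge\frac{(3/4)^k\eps A}{2}\cdot\frac1T\sum_{t=1}^T\mathrm{err}_t .
\end{equation}

\paragraph{Small circuits.}
Suppose an efficient learner has expected regret at most $(3/4)^k\eps A\gamma/4$ on all these streams. Let $\mathcal F$ be any nonempty set of uniquely satisfiable formulas of bit length $n$. Draw all $\varphi_j$ independently and uniformly from $\mathcal F$, and draw $t$ uniformly from $[T]$. By \eqref{eq:err} and Markov's inequality, $\mathrm{err}_t\le\gamma$ with probability at least $1/2$.

By averaging, we can fix $t$, the learner's random bits and all formulas other than $\varphi_{t-1}$ so that $\mathrm{err}_t\le\gamma$ for at least half of the choices of $\varphi_{t-1}\in\mathcal F$. Hardwire these values and the datasets of the other blocks into a circuit. On input $\varphi$, the circuit builds block $t-1$, feeds the learner $D_1,\dots,D_{t-1}$, and applies the test of Theorem~\ref{thm:hidden}(iii) to its next output. These datasets do not involve $D_{t-1}^-$, so no solution of $\varphi$ is needed.

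Since $T$, $k$, $B$ and $v$ are fixed, the circuit has size polynomial in $n$. It accepts at least half of $\mathcal F$ and no unsatisfiable formula. Start with all uniquely satisfiable formulas of length $n$, and repeat with the set not yet accepted. After $n+1$ steps this set is empty. The disjunction of the circuits separates uniquely satisfiable formulas from unsatisfiable ones. The reduction of \citet{vv1986}, with its random bits fixed after amplification, gives $\NP\subseteq\Ppoly$. This contradiction proves the theorem. \qed

\section{Details of the Result in Section~\ref{sec:sample}}\label{app:sample}
\paragraph{Proof of Theorem~\ref{thm:sample}(a).}
For $t>k$, let $h=\min\{\lceil T^{2k/(2k+1)}\rceil,\lfloor(t-1)/k\rfloor\}$. For $s\in[h]$, let $a_{s,l}$ be the Lagrange weights that extrapolate from the nodes $t-s-lh$, $0\le l<k$, to $t$. They satisfy $|a_{s,l}|\le k^k$. With $r_u$ denoting the loss on the example of round $u$, deploy a minimizer of
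\[
\hat F_t=\frac1h\sum_{s=1}^h\sum_{l=0}^{k-1}a_{s,l}\,r_{t-s-lh}.
\]
Summing \eqref{eq:smooth} $k$ times shows that, on $[t-kh,t]$, each sequence $\bar r_u(\theta)$ is within $(kh/T)^k$ of a polynomial of degree less than $k$. Thus $\|\E\hat F_t-\bar r_t\|_\infty\le C(h/T)^k$.

The $kh$ terms are independent. Symmetrization, contraction and the Rademacher bound for the $\ell_1$ ball give $\E\|\hat F_t-\E\hat F_t\|_\infty\le C\sqrt{\log(2d)/h}$. The expected excess loss is at most twice the sum of these two errors. Averaging over $t$ proves (a). \qed

\medskip
For (b), fix $\kappa\in(0,1/2)$, let $m\to\infty$, and put $K=\lfloor m^\kappa\rfloor$. Let $\eta$ be a rational number of polynomial bit length between $5\sqrt{\log m/K}$ and $6\sqrt{\log m/K}$. Represent a graph on $m$ vertices by its $\pm1$ adjacency matrix $G$, with diagonal entries $1$. For $\theta\in[0,1/K]^m$ with $\|\theta\|_1\le1$, define
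\[
Q(\theta)=\frac1K\sum_{i=1}^m\bigl((G\theta)_i-\eta\bigr)_+,\qquad\theta(S)=\sum_{i\in S}\theta_i .
\]

\begin{lemma}\label{lem:clique}
Let $G$ be a random graph with a planted clique $S$ of size $K$, or with $S=\emptyset$. For $m\ge3$, with probability at least $1-m^{-K}$, we have $|Q(\theta)-\theta(S)|\le3\eta$ for all such $\theta$.
\end{lemma}

\begin{proof}
Write $G=\mathbf 1_S\mathbf 1_S^\top+E$. Fix a set $I$ of $K$ rows, signs $\sigma_i$, and a set $I'$ of at most $K$ columns. The off-diagonal part of $\sum_{i\in I,l\in I'}\sigma_iE_{il}$ is a combination of independent signs whose squared coefficients sum to at most $2K^2$. By Hoeffding's inequality, it exceeds $4K\sqrt{K\log m}$ with probability at most $m^{-4K}$. There are at most $m^{3K}$ choices.

The vertices of the domain are the vectors $\mathbf 1_{I'}/K$. Hence, with the stated probability,
\[
\sum_{i\in I}|(E\theta)_i|\le4\sqrt{K\log m}+1\le K\eta\qquad\text{for all }\theta\text{ and all }|I|=K .
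\]
At most $K$ rows then have $|(E\theta)_i|>\eta$, so the rows outside $S$ contribute at most $\eta$ to $Q$. For $i\in S$, the term $((G\theta)_i-\eta)_+$ differs from $\theta(S)$ by at most $\eta+|(E\theta)_i|$. These errors average to at most $2\eta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sample}(b).}
For small constants $c_1,c_2$, put
\[
W=\lceil\eta^{-1/(k-2)}\rceil,\quad
\eps=\frac{K}{20mW^3},\quad
b=\Bigl\lfloor\frac{c_1}{\eps^2\log m}\Bigr\rfloor,\quad
T=\lfloor c_2\,b\,(\eps\eta)^{-1/k}\rfloor .
\]
We use $J=\lfloor T/b\rfloor-1$ blocks of $m$ coordinates, so $d=Jm$. Both $T$ and $d$ are polynomial in $m$. Letting $m\to\infty$ and then $\kappa\uparrow1/2$,
\[
\frac{\log\eta}{\log\eps}\to\frac{k-2}{2k-1},\qquad\frac{\log T}{\log(1/\eps)}\to2+\frac1{k'} .
\]
Thus, for $\kappa$ close enough to $1/2$, a learner with the guarantee in (b) has expected regret $o(\eps)$. We turn such a learner into a test for planted clique.

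\emph{The distributions.}
Block $j\in[J]$ has an independent planted graph $G_j$ with clique $S_j$ and function $Q_j$. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:clique} holds for all blocks. Fix a $C^k$ function $\chi:\mathbb R\to[0,1]$ that is piecewise polynomial with rational coefficients, equals $1$ on $[-1/4,1/4]$, and vanishes outside $(-1/2,1/2)$. Define
\[
w(s)=\eps(16s^2-1)\chi(s/W),\qquad w^-(s)=\eps\chi(s),\qquad w^+=w+w^-\ge0 .
\]
In round $t$, put $s_j=t/b-j$. The example has label $+1$ and is drawn as follows.
\begin{itemize}
\item For each $j$, with probability $(m/K)w^+(s_j)$, the offset is $1+\eta$. Block $j$ holds the negative of a uniform row of $G_j$, and the other blocks are zero.
\item With probability $1/2$, the offset is $0$ and all other features are independent signs. They have mean $2w^-(s_j)$ on $S_j$ and mean zero elsewhere.
\item Otherwise the offset is $1$ and all other features are zero.
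\end{itemize}
The first case has total probability at most $10(m/K)\eps W^3=1/2$, so this is well defined. The population loss is
\begin{equation}\label{eq:pop}
\bar r_t(\theta)=\frac12+\sum_j\bigl[w^+(s_j)Q_j-w^-(s_j)\theta(S_j)\bigr]
=\frac12+\sum_jw(s_j)Q_j+\sum_jw^-(s_j)\bigl[Q_j-\theta(S_j)\bigr].
\end{equation}
We have $Q_j=0$ unless block $j$ has mass above $\eta$, which holds for at most $1/\eta$ blocks. By Lemma~\ref{lem:clique}, $\sum_jQ_j\le4$. The $k$-th derivatives of $w$ and $w^-$ are $O(\eps W^{2-k})$ and $O(\eps)$. For large $m$, each $k$-th difference meets the supports of at most two of the functions $w^-(s_j)$. Hence
\[
\|\Delta^k\bar r_t\|_\infty\le C\eps(W^{2-k}+\eta)b^{-k}\le T^{-k}
\]
for small $c_2$, and \eqref{eq:smooth} holds.

\emph{Small regret locates the clique.}
Call $(j,t)$ \emph{central} if $|s_j|\le1/8$. A constant fraction of rounds belong to a central pair. For such a pair, \eqref{eq:pop} gives $\bar r_t(\theta)\ge1/2-\eps\theta(S_j)$ for every $\theta$. Also $w^+(s_j)\le\eps/4$ and $Q_j\le2$, so the model $\mathbf 1_{S_j}/K$ has loss at most $1/2-\eps/2$. The regret in that round is therefore at least $\eps/4$ unless $\theta_t(S_j)\ge1/4$. For a uniformly random central pair, it follows that $Q_j(\theta_t)\ge1/8$ with probability $1-o(1)$.

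\emph{The test.}
We are given a graph on $m+1$ vertices, which may contain a planted clique of size $K+1$. For each vertex $o$ we do the following. Choose a uniform central pair $(j,t)$. Use the graph without $o$ as $G_j$, and generate the other blocks with known cliques. Simulate the learner up to round $t$, as described below. Accept if, for some $o$, the output is feasible and has $Q_j(\theta_t)\ge1/8$.

If there is no planted clique, Lemma~\ref{lem:clique} applied to the $m+1$ subgraphs shows that the test rejects with probability $1-o(1)$.

If there is one, consider a uniformly random clique vertex $o$. Then $G_j$ has the required planted distribution. Given $G_j$ and $S_j$, the adjacency signs $o_i$ equal $1$ on $S_j$ and are independent and uniform elsewhere. The only part of the stream that needs $S_j$ consists of the random signs of block $j$ in the at most $b$ rounds with $|s_j|<1/2$. We generate one sign for each coordinate and each such round, whether or not it is used. For one coordinate, let $P_1$ be the required law of this sequence on $S_j$, and let $P_0$ be the uniform law required elsewhere.

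Write $\nu_u\le2\eps$ for the mean under $P_1$ in round $u$. Then $\log(P_1/P_0)(\omega)\le\sum_u\nu_u\omega_u$ and $\sum_u\nu_u^2\le4b\eps^2$. For small $c_1$, Hoeffding's inequality gives $P_1(P_1/P_0>2)\le m^{-2}$. Thus $\lambda=\min\{P_1/P_0,2\}$ has $\E_{P_0}\lambda\in[1-m^{-2},1]$.

For coordinate $i$, draw $\omega\sim P_0$ and keep it with probability $\bigl(1+o_i(\lambda(\omega)-1)\bigr)/2$, making at most $m$ attempts. The kept sequence has law proportional to $\lambda P_0$ if $o_i=1$, and to $(2-\lambda)P_0$ if $o_i=-1$. Its law is therefore within $O(m^{-2})$ of $P_1$ in total variation when $i\in S_j$. When $i\notin S_j$, averaging over $o_i$ shows that it is within $O(m^{-2})$ of $P_0$. The coordinates are independent, so the simulated stream is within $O(1/m)$ of the true one, and the test accepts with probability $1-o(1)$.

The test runs in time polynomial in $m$, which contradicts the planted clique conjecture. \qed

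\end{document}
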